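\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\MO}{\mathtt{M}}
\newcommand{\IS}{\mathtt{I}}
\newcommand{\ps}{p^{\star}}
\newcommand{\Qs}{Q^{\star}}
\newcommand{\pis}{\pi^{\star}}

\title{Marketplace Operators Can Discipline Prices\\ under General Demand and Rationing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A marketplace operator can push down an independent seller's price by stocking the product itself. Ding et al.\ (2025) model this as a price-quantity Stackelberg duopoly and characterize its equilibrium for linear demand and particular rationing rules. We solve the game, with positive costs and ties resolved in the operator's favor, for every continuous demand curve with bounded valuations and a unique monopoly price, and for every order of customer arrival. For \emph{sorted} orders, which include intensity and proportional rationing, two further results hold. First, if demand is smooth and the operator benefits from the seller's sales, the operator enters however high its cost is, and at high costs it induces competition with inventory that it never sells. Second, entry harms no consumer and preserves at least $7/8$ of total welfare, and this constant is sharp. In the original linear model we give the equilibrium explicitly and show that it passes through up to four regimes as the operator's cost rises.
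\end{abstract}

\section{Introduction}

The operator of a marketplace collects a fee on third-party sales and gains from every customer who leaves satisfied. It therefore wants lower prices than a seller with market power would choose. One way to obtain them is to list the same product and hold enough inventory that the seller cannot ignore the listing.

\citet{ding} formalize this as a game in which the operator commits to a price and a quantity and an independent seller responds. Their main result (Theorem~1) describes the equilibrium under linear demand and intensity rationing, and their appendix extends it to proportional rationing and related rules. The analysis depends on linearity, and they leave nonlinear demand, salvage value, and welfare under other rationing rules as open directions. Even in the linear case, the equilibrium price is found numerically, and one of the candidate quantities contains an infinitesimal.

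We study the same game, for perfect substitutes and positive costs, without linearity and without fixing a rationing rule. We address four questions.
\begin{enumerate}
\item \textbf{What is the equilibrium in general?} Theorem~\ref{thm:main} proves existence and identifies the equilibrium outcomes for any continuous demand curve with bounded valuations and a unique monopoly price, any joint distribution of valuations and arrival times with atomless marginals, and any salvage value below cost. We resolve the seller's indifference in the operator's favor. Under a regularity condition, every subgame-perfect equilibrium gives the operator the same utility.
\item \textbf{Can the operator be too inefficient to enter?} Not if demand is smooth, arrivals are sorted (Definition~\ref{def:sorted}), and the referral fee or the customer experience term is positive. Entry is then strictly profitable at \emph{every} cost. Above a threshold that does not depend on the arrival order, the operator sells nothing and uses its inventory only to induce competition (Theorem~\ref{thm:entry}).
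\item \textbf{What exactly happens in the linear model?} When the fee or the experience term is positive, the equilibrium is the best of three explicit actions. As the operator's cost rises, the seller is induced to abstain, then compete, then wait, then compete again, with some regimes possibly skipped (Theorem~\ref{thm:linear}). All four can occur, although the account in \citet{ding} has only three.
\item \textbf{Can entry reduce welfare?} Yes, even in the linear model, which contradicts Lemma~3 of \citet{ding}. With sorted arrivals, however, no consumer is harmed and at most \emph{one eighth} of total welfare is lost. This bound is sharp (Theorem~\ref{thm:welfare}).
\end{enumerate}

\subsection{Related literature}

\paragraph{Sequential duopolies.} The game and the classification of the seller's responses come from \citet{ding}. The idea that an entrant can survive by limiting its capacity, up to the point where the incumbent is indifferent about undercutting it, is the ``judo economics'' of \citet{gelman}. Their setting is essentially ours with no fee and no experience term, and our plans that induce waiting are their strategy. \citet{boyer} study leaders and followers who choose both price and quantity. \citet{babaioff} let the leader commit to a menu of lotteries for a buyer with known values, and also select the leader's preferred equilibrium.

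\paragraph{Rationing rules.} \citet{davidson} show that conclusions about capacity-constrained competition can depend on the rationing rule. Deriving the rule from the order in which customers arrive is standard. For example, \citet{porteus} compare three arrival sequences in a sequential pricing game with fixed capacities. We allow an arbitrary order and use the operator's sell-out time as its decision variable.

\paragraph{Marketplaces and welfare.} \citet{hagiu} show that a platform's own offer can squeeze a third party's price, and \citet{pabari} analyze Bertrand competition with a referral fee. In those models an offer need not be backed by inventory. It is known that a high-cost firm can lower welfare by diverting output from a low-cost firm \citep{lahiri}. Our contribution on this point is the exact worst case in the present game.

\section{Model}

The players are a marketplace operator $\MO$ and an independent seller $\IS$, with unit costs $c_{\MO},c_{\IS}>0$. The seller pays a share $\alpha\in[0,1)$ of its revenue to the operator. The operator also receives an experience benefit $k\ge0$ for each unit that either player sells, and it recovers $s\in[0,c_{\MO})$ for each of its own unsold units.

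\begin{enumerate}
\item $\MO$ commits to a price $p_{\MO}\ge0$ and a stock $q_{\MO}\ge0$.
\item Knowing these, $\IS$ picks a price $p_{\IS}\ge0$ and a stock $q_{\IS}\ge0$.
\item The players sell $n_{\MO}$ and $n_{\IS}$ units and receive
\begin{align*}
u_{\MO}&=(p_{\MO}+k)n_{\MO}+(\alpha p_{\IS}+k)n_{\IS}-c_{\MO}q_{\MO}+s(q_{\MO}-n_{\MO}),\\
u_{\IS}&=(1-\alpha)p_{\IS}n_{\IS}-c_{\IS}q_{\IS}.
\end{align*}
\end{enumerate}

\emph{Demand and rationing.} Customers are described by a finite measure $\mu$ on pairs $(\tau,v)\in[0,1]\times[0,\theta]$, where $\tau$ is an arrival time and $v$ is a valuation. An arriving customer buys one unit at the lowest price still in stock, provided that this price is at most $v$. Equal prices favor $\IS$. Total, early, and late demand are
\[
Q(p)=\mu\{v\ge p\},\qquad E_t(p)=\mu\{\tau\le t,\ v\ge p\},\qquad L_t(p)=Q(p)-E_t(p).
\]
If the cheaper player offers $E_t(p)$ units at price $p$, it is sold out by time $t$, and its rival faces residual demand $L_t$ at higher prices.

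Let $p_0=c_{\IS}/(1-\alpha)$ be the seller's break-even price and let $\pi(p)=(p-p_0)Q(p)$. A seller that serves the whole market at price $p$ earns $(1-\alpha)\pi(p)$. The following assumption holds throughout.

\begin{assumption}\label{ass}
Both marginals of $\mu$ are atomless, $Q(p)>0$ for $p<\theta$, $p_0<\theta$, and $\pi$ has a unique maximizer $\ps$.
\end{assumption}

It follows that $E$ and $L$ are jointly continuous. We do not require $\pi$ to be single-peaked.

\emph{Intensity rationing} is arrival in decreasing order of valuation, so that $L_t=(Q-m)_+$, where $m=E_t(0)$. \emph{Proportional rationing} is arrival independent of valuation, so that $L_t=(1-t)Q$. The main model of \citet{ding}, which we call the \emph{linear model}, has $Q(p)=\theta-p$, intensity rationing, and $s=0$. Some of our results use the following property, a form of reverse regularity \citep{karlin}.

\begin{definition}\label{def:sorted}
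Arrivals are \emph{sorted} if $L_t(r)L_{t'}(p)\le L_t(p)L_{t'}(r)$ whenever $t'\le t$ and $p\le r$.
\end{definition}

In words, among the remaining customers who would pay $p$, the share who would also pay $r$ does not rise over time. Intensity and proportional rationing are both sorted. So is any order in which a customer with valuation $v$ arrives after $t$ with probability $(1-t)^{\lambda(v)}$, for a positive nondecreasing function $\lambda$.

\section{Best Response under General Rationing}

\subsection{Preliminaries}

Write $\Qs=Q(\ps)$, $\pis=\pi(\ps)$, and $\beta=\alpha p_0+k$. When $\IS$ sells $n$ units at price $p$, the operator receives
\begin{equation}\label{eq:split}
(\alpha p+k)n=\alpha(p-p_0)n+\beta n .
\end{equation}
Thus $\beta$ measures the operator's interest in volume, and $\beta>0$ unless $\alpha=k=0$. By staying out, the operator earns $U_0=\alpha\pis+\beta\Qs$.

\begin{definition}
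The seller's \emph{competing value} and \emph{waiting value} are
\[
\Pi(p)=\max_{p_0\le y\le p}\pi(y),\qquad V(t)=\max_{p_0\le r\le\theta}(r-p_0)L_t(r),
\]
with $\Pi(p)=0$ for $p<p_0$. Let $y(p)$ and $r(t)$ be the smallest maximizers. The \emph{threshold time}, \emph{threshold stock}, and \emph{price ceiling} are
\[
t^\dagger(p)=\min\{t:V(t)\le\Pi(p)\},\qquad q^\dagger(p)=E_{t^\dagger(p)}(p),\qquad \ell(t)=\max\{p\le\ps:\Pi(p)\le V(t)\}.
\]
\end{definition}

Both values are continuous. The function $\Pi$ is nondecreasing, and $V$ is nonincreasing with $V(0)=\pis$ and $V(1)=0$. Hence
\begin{equation}\label{eq:ceil}
V(t^\dagger(p))=\Pi(p),\qquad \pi(\ell(t))=\Pi(\ell(t))=V(t).
\end{equation}
For the second statement, note that if $\ell(t)<\ps$, then $\pi>V(t)$ at points arbitrarily close to $\ell(t)$ on the right.

\subsection{The seller's choice}

\begin{lemma}[Best response]\label{lem:br}
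Suppose $\MO$ plays $(p,q)$, and choose $t$ with $E_t(p)=\min\{q,Q(p)\}$. If $p\ge\ps$, then $\IS$ serves the whole market at $\ps$. If $p<\ps$, the following are best responses.
\begin{enumerate}
\item \textsc{Compete}, with price $y(p)$ and stock $Q(y(p))$, if $p\ge p_0$ and $\Pi(p)\ge V(t)$.
\item \textsc{Wait}, with price $r(t)$ and stock $L_t(r(t))$, if $V(t)\ge\Pi(p)$ and $V(t)>0$. In this case $r(t)>p$.
\item \textsc{Abstain}, with no stock, if $\Pi(p)=V(t)=0$.
\end{enumerate}
No other best response gives $\MO$ more than the best applicable one on this list.
\end{lemma}

The proof is in Appendix~\ref{app:br}. By an \emph{equilibrium} we mean a pure subgame-perfect equilibrium in which $\IS$ always chooses, among the responses in Lemma~\ref{lem:br}, one that is best for $\MO$.

\section{Which Strategy Should the Operator Choose?}

\subsection{General demand}

Lemma~\ref{lem:br} leads to two kinds of \emph{plan}, each consisting of an action and the response to it.
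\begin{enumerate}
\item In a \emph{compete plan}, $\MO$ picks $p\in[p_0,\ps]$ and stocks $q^\dagger(p)$, and $\IS$ competes. The operator earns
\[
U^C(p)=(\alpha y(p)+k)\,Q(y(p))-(c_{\MO}-s)\,q^\dagger(p).
\]
\item In a \emph{selling plan}, $\MO$ picks a time $t$ and a price $p\in[0,\ell(t)]$ and stocks $E_t(p)$. The seller waits if $V(t)>0$ and abstains otherwise. The operator earns
\[
U^S(p,t)=(p+k-c_{\MO})\,E_t(p)+(\alpha r(t)+k)\,L_t(r(t)).
\]
\end{enumerate}
In every plan with zero stock, the seller charges $\ps$ and the operator earns $U_0$. This includes every plan with $p=\ps$. We identify all actions with zero stock and call them \emph{staying out}.

\begin{theorem}[Equilibrium]\label{thm:main}
Under Assumption~\ref{ass}, the maxima in
\[
U^*=\max\Big\{\max_{p_0\le p\le\ps}U^C(p),\ \ \max_{0\le t\le1}\ \max_{0\le p\le\ell(t)}U^S(p,t)\Big\}
\]
are attained. Call a plan \emph{optimal} if it earns $U^*$.
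\begin{enumerate}[(a)]
\item An equilibrium exists, and the equilibrium outcomes are exactly the optimal plans. No subgame-perfect equilibrium gives $\MO$ more than $U^*$.
\item Under intensity or proportional rationing, three one-variable problems suffice:
\[
U^*=\max\Big\{\max_{p_0\le p\le\ps}U^C(p),\ \max_{p_0\le p\le\ps}U^S(p,t^\dagger(p)),\ \max_{0\le p\le p_0}(p+k-c_{\MO})Q(p)\Big\}.
\]
\item Suppose that $\pi$ is strictly increasing on $[p_0,\ps]$ and that the maximizer in $V(t)$ is unique whenever $V(t)>0$. Then every subgame-perfect equilibrium gives $\MO$ exactly $U^*$. If also $s\ne c_{\IS}$, the outcome of every pure one is an optimal plan.
\end{enumerate}
\end{theorem}

Part (b) shows that the candidate list of \citet{ding} remains valid for every demand curve in our class. The hypotheses of (c) on $\pi$ and $V$ hold under both classical rules when $Q$ is log-concave, because $L_t$ is then log-concave too.

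The next theorem shows that inducing competition is not an artifact of linear demand.

\begin{theorem}[Entry at every cost]\label{thm:entry}
Suppose that $\beta>0$ and that $Q$ is continuously differentiable near $\ps$.
\begin{enumerate}[(a)]
\item There is a finite $\bar c$, depending only on $Q,\alpha,k,c_{\IS}$, such that for $c_{\MO}>\bar c$ the operator sells nothing in any equilibrium, under any arrival order. If $Q$ is differentiable and log-concave on $(p_0,\theta)$, one can take $\bar c=\ps+k$.
\item If arrivals are sorted, then $U^*>U_0$ for every $c_{\MO}$. Hence, for $c_{\MO}>\bar c$, in every equilibrium $\MO$ holds positive stock and $\IS$ serves the whole market at a price strictly below $\ps$.
\end{enumerate}
\end{theorem}

The reason for (b) is a comparison of orders. A small cut from $\ps$ costs the seller a second-order amount, so a second-order stock enforces it. The operator's gain in volume is of first order.

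\subsection{Linear demand}

In the linear model, put
\[
a=\theta-p_0,\qquad b=\beta/a,\qquad c=c_{\MO}/a,\qquad e=c_{\IS}/a,\qquad \eta=b/2+e-c.
\]
The curve $q=q^\dagger(p)$ has the rational parametrization
\[
p(z)=p_0+\frac{az^2}{1+z^2},\qquad q(z)=\frac{a(1-z)^2}{1+z^2},\qquad z\in[0,1].
\]
Consider three candidates.
\begin{enumerate}
\item \textsc{Induce Abstain}. Set $p_A=\min\{p_0,\max\{0,(\theta+c_{\MO}-k)/2\}\}$ and stock $\theta-p_A$.
\item \textsc{Induce Compete}. Play $(p(z_C),q(z_C))$, where $z_C$ is the unique root in $(0,1)$ of
\begin{equation}\label{eq:zC}
b=\alpha\,\frac{1-z^2}{1+z^2}+c\,\frac{1-z^2}{z}.
\end{equation}
\item \textsc{Induce Wait}. Play $(p(z_W),q(z_W))$, where $z_W$ is the largest root in $(0,1)$ of
\[
P(z)=(1+\eta)z^3+(2-\alpha+\eta)z^2-(1+\alpha-\eta)z+\eta .
\]
Omit this candidate if there is no such root.
\end{enumerate}

\begin{theorem}[Explicit solution and four regimes]\label{thm:linear}
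In the linear model with $\beta>0$, the pure subgame-perfect outcomes are exactly those candidates that give $\MO$ the highest utility. For fixed $\theta,\alpha,k,c_{\IS}$, there are thresholds $0\le c_1\le c_2\le c_3\le\ps+k$ such that the outcome is unique on each of the following intervals, and is of the type shown.
\[
\begin{array}{c|cccc}
c_{\MO}&(0,c_1)&(c_1,c_2)&(c_2,c_3)&(c_3,\infty)\\ \hline
\IS&\text{abstains}&\text{competes}&\text{waits}&\text{competes}
\end{array}
\]
All four intervals are nonempty when $\theta=10$, $\alpha=1/5$, $k=2$, and $c_{\IS}$ is sufficiently small.
\end{theorem}

These values of $\theta$, $\alpha$, and $k$ are the ones used in the equilibrium plots of \citet{ding}. Theorems~\ref{thm:main}--\ref{thm:linear} are proved in Appendices~\ref{app:eq} and~\ref{app:lin}.

\section{Implications for Consumers and Welfare}

Consumer surplus is the integral of valuation minus price over those who buy, so it is well defined for every arrival order. Total welfare $\mathcal W$ is consumer surplus plus $u_{\MO}+u_{\IS}$. Let $\mathcal W_0$ be its value when the operator stays out.

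\begin{theorem}[Sharp welfare guarantee]\label{thm:welfare}
If arrivals are sorted, the following hold in every equilibrium.
\begin{enumerate}[(a)]
\item Every customer is at least as well off as when $\MO$ stays out.
\item If $\IS$ competes or abstains, then $\mathcal W\ge\mathcal W_0$.
\item In all cases, $\mathcal W\ge\frac78\mathcal W_0$.
\end{enumerate}
The constant $7/8$ cannot be increased, even for concave demand, under either intensity or proportional rationing.
\end{theorem}

The proof is in Appendix~\ref{app:welfare}. By (b), equilibria with unsold inventory never lower welfare. A loss requires the operator to take sales from a cheaper producer.

\begin{remark}[Welfare can fall in the linear model]
Take $\theta=10$, $c_{\IS}=2$, $c_{\MO}=5$, and $\alpha=k=0$, so that $\ps=6$. Inducing the seller to wait with a price in $(5,6)$ is profitable, while inducing it to compete or abstain is not. In equilibrium the operator therefore sells some $q>0$, and the seller charges $6-q/2$. The $q/2$ new buyers each add at most $6-2=4$ to welfare, and each of the operator's units costs $3$ more to produce. Hence $\mathcal W-\mathcal W_0\le2q-3q<0$.

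Since the operator gains, consumers gain less than the seller loses. This remains true if the operator lowers its price slightly, which makes waiting strictly optimal. The surplus transfer inequality in Lemma~3 of \citet{ding} thus fails in the waiting case.
\end{remark}

\section{Role of the Assumptions}

\subsection{Tie-breaking}

\citet{ding} assume that an indifferent seller competes. For $c_{\MO}\in(c_2,c_3)$, Theorem~\ref{thm:linear} shows that the seller is indifferent and \emph{waits} in every pure subgame-perfect equilibrium. No exact pure equilibrium on this interval obeys their convention, which accounts for the infinitesimal in their solution.

\subsection{Unsorted arrivals}

Let $Q(p)=1-p$ and $s=0$, and let customers arrive in increasing order of valuation ($\tau=v$). Then $E_t(p)=(t-p)_+$, and $r(t)=\max\{t,\ps\}$ for $t<1$.

For $p\in[p_0,\ps]$ we have $q^\dagger(p)=2(\ps-p)$, so $U^C(p)-U_0\le(\beta-2c_{\MO})(\ps-p)$. Together with Theorem~\ref{thm:entry}(a), this shows that a high-cost operator stays out. Theorem~\ref{thm:entry}(b) therefore does not extend to all orders.

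Neither does Theorem~\ref{thm:main}(b). Take $\alpha=4/5$, $p_0=2/5$, and $k=0$, and let $c_{\MO}\to0$. In the limit, $U^C\le1/5$, while $U^S$ has its unique maximum $16/55$ at $(p,t)=(4/11,8/11)$. For small $c_{\MO}$, the operator thus prices below $p_0$ and serves only part of its demand.

\section{Conclusion}

Indexing the operator's action by its sell-out time solves the game without a functional form for demand or rationing. With smooth demand and sorted arrivals, an operator that values volume always finds it worthwhile to hold inventory. Under sorted arrivals its entry never hurts consumers, and it costs at most one eighth of total welfare.

\paragraph{Future directions.} \emph{(1) Several sellers.} Simultaneous price and quantity choices by several followers call for an analysis of mixed strategies. \emph{(2) Differentiated products.} Our results concern perfect substitutes only. \emph{(3) Private costs.} An operator that does not know $c_{\IS}$ cannot locate the threshold stock, and it is unclear whether entry remains profitable at every cost.

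\appendix

\section{Proofs}

\subsection{The best response}\label{app:br}

\begin{proof}[Proof of Lemma~\ref{lem:br}]
At a price below $p_0$, any positive stock loses money. At a price above $p_0$, the seller's unique best stock equals its demand. So a price $y\in[p_0,p]$ yields $(1-\alpha)\pi(y)$, and a price $r>p$ with $r\ge p_0$ yields $(1-\alpha)(r-p_0)L_t(r)$. Since $L_t\le Q$, the seller's optimal utility is $(1-\alpha)\max\{\Pi(p),V(t)\}$, and $\ps$ is its unique best price when $p\ge\ps$.

Now let $p<\ps$, $V(t)\ge\Pi(p)$, and $V(t)>0$. Suppose that some $r\le p$ attains $V(t)$. Then
\[
V(t)=(r-p_0)L_t(r)\le\pi(r)\le\Pi(p)\le V(t),
\]
so $E_t(r)=0$. This gives $E_t(\ps)=0$ and $\Pi(p)=V(t)=\pis$, contradicting the uniqueness of $\ps$. Hence every maximizer exceeds $p$. The three listed responses therefore attain the optimal utility under the stated conditions.

If the optimal utility is positive, any other best response replaces $y(p)$ or $r(t)$ by a larger maximizer. This leaves the operator's sales unchanged and weakly lowers the seller's, so by \eqref{eq:split} it does not help $\MO$.

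If the optimal utility is zero, then $p\le p_0$ and $L_t(p_0)=0$. The only other best responses with positive stock occur when $p=p_0$ and $q\ge Q(p_0)$, and they sell some $n\in(0,Q(p_0))$ at $p_0$. The operator's utility is affine in $n$ with slope $s-c_{\IS}$, so one of the endpoints, \textsc{Abstain} or \textsc{Compete}, is at least as good.
\end{proof}

\subsection{Equilibrium under general demand}\label{app:eq}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:split}, maximizing $U^C$ is the same as maximizing the continuous function $(\alpha y+k)Q(y)-(c_{\MO}-s)E_t(p)$ over the compact set
\[
\{(p,t,y):p_0\le y\le p\le\ps,\ \pi(y)=\Pi(p)\ge V(t)\}.
\]
Similarly, maximizing $U^S$ is the same as maximizing its formula, with $r$ in place of $r(t)$, over the compact set
\[
\{(p,t,r):0\le p\le\ps,\ p_0\le r\le\theta,\ (r-p_0)L_t(r)=V(t)\ge\Pi(p)\}.
\]
Both maxima are therefore attained.

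\emph{Part (a).} By Lemma~\ref{lem:br}, each plan pairs an action with a listed best response. Conversely, take any action $(p,q)$ and a listed best response to it.
\begin{itemize}
\item If $p\ge\ps$, sales are the same as when $\MO$ stays out.
\item If $p<\ps$ and $\IS$ competes, then $t\ge t^\dagger(p)$, so $q\ge q^\dagger(p)$.
\item If $\IS$ waits or abstains, then $p\le\ell(t)$ and $q\ge E_t(p)$.
\end{itemize}
In each case the outcome is a plan, possibly with additional unsold units, each of which costs $c_{\MO}-s>0$. So no action and best response give $\MO$ more than $U^*$, and among listed responses equality holds exactly for optimal plans. Any optimal plan extends to an equilibrium by assigning to every other action a listed response that is best for $\MO$.

\emph{Part (b).} By \eqref{eq:ceil}, each term on the right is the value of a plan. Staying out is included as $U^S(\ps,0)=U_0\ge0$, and the last term is $U^S(p,1)$. It remains to dominate an arbitrary selling plan by one of these.

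Under proportional rationing, $U^S(p,t)=t(p+k-c_{\MO})Q(p)+(1-t)U_0$. For fixed $p$, this is affine on the feasible interval $0\le t\le t^\dagger(p)=1-\Pi(p)/\pis$, so an endpoint is optimal. For $p\le p_0$, the right endpoint is $t=1$.

Under intensity rationing, let $m=E_t(0)$, so that $E_t(p)=\min\{Q(p),m\}$. If $m=0$, the operator stays out. If $V(t)=0$, then $p\le p_0$ and $U^S(p,t)\le\max\{0,U^S(p,1)\}$. Otherwise $0<V(t)<\pis$, and Lemma~\ref{lem:br} gives $r(t)>\ell(t)$. Since $Q(r(t))>m$, we have $E_t(p)=m$ for all $p\le\ell(t)$. Thus $U^S$ is strictly increasing in $p$, and the best price is $p=\ell(t)$. At this price, $V(t)=V(t^\dagger(p))$ by \eqref{eq:ceil}. The waiting value is strictly decreasing in $m$ while it is positive, so $t$ and $t^\dagger(p)$ have the same $m$ and describe the same plan.

Under either rule, the middle maximum in (b) is attained: it is the maximum over the second compact set above with the closed conditions $p\ge p_0$ and $V(t)=\Pi(p)$ added.

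\emph{Part (c).} We show that $\MO$ can approach the value of any plan however the seller resolves ties. This is clear for staying out.

For a compete plan with $p<\ps$, play $(p',E_{t^\dagger(p)}(p'))$ with $p'$ slightly above $p$. Then $\Pi(p')>V(t^\dagger(p))$, so the only best response is to match $p'$.

For a selling plan with $p<\ps$, keep $t$ and play $(p',E_t(p'))$, where $p'=p$ if $p<p_0$ and $p'$ is slightly below $p$ otherwise. Then either $\Pi(p')<V(t)$, or $V(t)=0$ and $p'<p_0$. The seller must wait at $r(t)$ in the first case and abstain in the second.

In both constructions the operator's utility tends to the value of the plan as $p'\to p$. So every subgame-perfect equilibrium gives $\MO$ at least $U^*$, and by (a) exactly $U^*$. Finally, the only unlisted best responses are now partial sales at $p_0$. When $s\neq c_{\IS}$, these give $\MO$ strictly less than $U^*$.
\end{proof}

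\begin{proof}[Proof of Theorem~\ref{thm:entry}]
If $p\in[p_0,\ps]$ and $\Pi(p)\ge V(t)$, then $q^\dagger(p)\le E_t(p)$, and \eqref{eq:split} gives
\begin{equation}\label{eq:Clow}
U^C(p)\ge\alpha\Pi(p)+\beta Q(p)-c_{\MO}E_t(p).
\end{equation}
Also $\pi'(\ps)=0$ and $Q'(\ps)=-\Qs/(\ps-p_0)<0$.

\emph{Part (a).} Let $K=\ps+k$ and $c_{\MO}>K$. Suppose that a selling plan $(p,t)$ with stock $q>0$ is optimal, and write $V=V(t)$, $r=r(t)$, and $\ell=\ell(t)$. Then
\begin{equation}\label{eq:Sup}
\alpha\pis+\beta\Qs\le U^S(p,t)\le\alpha V+\beta L_t(r)-(c_{\MO}-K)q .
\end{equation}
It follows that $L_t(r)>\Qs$, hence $p_0<r<\ps$, and that $q\le\beta Q(0)/(c_{\MO}-K)$.

Suppose first that $Q$ is differentiable and log-concave. For $h>0$, the optimality of $r$ gives
\[
(r-p_0)L_t(r)\ge(r+h-p_0)\big(L_t(r)-Q(r)+Q(r+h)\big).
\]
Letting $h\downarrow0$ and using log-concavity, we obtain
\[
L_t(r)\le\pi(r)\frac{|Q'(r)|}{Q(r)}\le\pis\frac{|Q'(\ps)|}{\Qs}=\Qs,
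\]
a contradiction. So $\bar c=K$ works in this case.

In general, set $\varepsilon=\beta(\ps-p_0)/(4K)$. Choose $\delta\in(0,(\ps-p_0)/2)$ such that $\pi'\le-\varepsilon Q'$ on $[\ps-\delta,\ps]$. Since $E_t(\ps)\le q$, we have $V\ge\pis-(\ps-p_0)q$. By the bound on $q$, there is $\bar c\ge2K$, depending only on $Q,\alpha,k,c_{\IS}$, such that $c_{\MO}>\bar c$ forces $V>\Pi(\ps-\delta)$, and hence $\ell>\ps-\delta$. For such $c_{\MO}$ we find a better compete plan.

\emph{Case 1: $E_t(r)\le q/2$.} Since $\Pi(r)\ge V$, inequality \eqref{eq:Clow} gives $U^C(r)\ge\alpha V+\beta Q(r)-c_{\MO}q/2$. This exceeds the right side of \eqref{eq:Sup}, because $c_{\MO}>2K$.

\emph{Case 2: $E_t(r)>q/2$.} Here $\pi(r)=V+(r-p_0)E_t(r)>V$, so $\ps-\delta<\ell<r<\ps$. By \eqref{eq:ceil},
\[
\tfrac14(\ps-p_0)q<(r-p_0)E_t(r)=\pi(r)-\pi(\ell)\le\varepsilon\big(Q(\ell)-Q(r)\big).
\]
Thus $\beta Q(\ell)>\beta Q(r)+Kq$. Since $E_t(\ell)\le q$, inequality \eqref{eq:Clow} gives $U^C(\ell)>\alpha V+\beta Q(r)-(c_{\MO}-K)q$. So $U^C(\ell)$ also exceeds the right side of \eqref{eq:Sup}.

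Both cases contradict optimality.

\emph{Part (b).} For $p\in(p_0,\ps)$, choose $t$ with $L_t(p)/Q(p)=\pi(p)/\pis$. Sortedness with $t'=0$ gives $(r-p_0)L_t(r)\le\pi(r)\pi(p)/\pis\le\pi(p)$ for $r\ge p$. For $r\le p$, the same expression is at most $\Pi(p)$. So $V(t)\le\Pi(p)$, and \eqref{eq:Clow} yields
\[
U^C(p)-U_0\ge\beta\big(Q(p)-\Qs\big)-\Big(\alpha+\frac{c_{\MO}Q(p)}{\pis}\Big)\big(\pis-\pi(p)\big).
\]
As $p\uparrow\ps$, the right side is $\beta|Q'(\ps)|(\ps-p)+o(\ps-p)$, which is eventually positive. Thus staying out is never optimal. For $c_{\MO}>\bar c$, part (a) leaves only compete plans with positive stock, and these have $y(p)\le p<\ps$.
\end{proof}

\subsection{Equilibrium under linear demand}\label{app:lin}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
By Theorem~\ref{thm:main}(a) and (c), it suffices to find the optimal plans.

\emph{Step 1: The candidates.} We have $U^*>U_0>0$ by Theorem~\ref{thm:entry}(b). An optimal plan in which $\IS$ abstains therefore has $p+k-c_{\MO}>0$ and stock $\theta-p$, and so $p=p_A$. By the proof of Theorem~\ref{thm:main}(b), every other optimal plan lies on the curve $q=q^\dagger(p)$.

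A stock $q\le a$ leaves the waiting value $(a-q)^2/4$, with the seller selling $(a-q)/2$. This value equals $\pi(p(z))$ at $q=q(z)$, which verifies the parametrization. Put $x=z^2/(1+z^2)$ and $w=2z/(1+z^2)$, so that $q(z)=a(1-w)$ and $x(1-x)=w^2/4$. Divided by $a^2$, the operator's utilities when the seller competes and waits are
\begin{align*}
C(z)&=\alpha w^2/4+b(1-x)-c(1-w),\\
S(z)&=\alpha w^2/4+bw/2+(x+b+e-c)(1-w).
\end{align*}
Here $S(0)=b+e-c$ is the value of inducing the seller to abstain at $p_0$. Differentiation gives
\[
C'(z)=\frac{2z}{(1+z^2)^2}\Big(\alpha\frac{1-z^2}{1+z^2}+c\frac{1-z^2}{z}-b\Big),\qquad S'(z)=-\frac{2(1-z)P(z)}{(1+z^2)^3}.
\]
The right side of \eqref{eq:zC} decreases strictly from $\infty$ to $0$, so $z_C$ is the unique maximizer of $C$.

The polynomial $P$ is strictly increasing in $\eta$, with coefficient $(1+z)(1+z^2)$. If $\eta\le-1$, then $P(z)\le(1-\alpha)z^2-(2+\alpha)z-1<0$ on $[0,1]$, and $S$ has no interior maximum. If $\eta>-1$, then $P$ is strictly convex on $[0,1]$, so it is negative between any two roots there. An interior maximizer of $S$ must therefore be $z_W$. This proves the first claim.

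\emph{Step 2: Where waiting can be optimal.} Direct calculation gives
\begin{align}
S(z)-S(0)&=w\,\big(j(z)-\eta\big),& j(z)&=\frac{z\big(\alpha+(1-z)^2\big)}{2(1+z^2)},\label{eq:j}\\
S(z)-C(z)&=\frac{z(1-z)}{1+z^2}\big(h(z)-b\big),& h(z)&=\frac{z(1-z)}{1+z^2}+e\,\frac{1-z}{z}.\label{eq:h}
\end{align}
If waiting at $z\in(0,1)$ is optimal, then $P(z)=0$, $\eta\le j(z)$, and $h(z)\ge b$. Eliminating $\eta$ from the first two conditions gives
\[
z^3+z^2+3z\ge1+\alpha(1+z),
\]
so $z>0.28>2-\sqrt3$. Moreover,
\[
z^2h'(z)=\frac{z^2(1-2z-z^2)}{(1+z^2)^2}-e,\qquad \big(z^2h'(z)\big)'=\frac{2z(1+z)(z^2-4z+1)}{(1+z^2)^3}.
\]
The last expression is negative on $(2-\sqrt3,1]$. Hence $h$ is strictly quasiconcave on that interval.

\emph{Step 3: The order of the regimes.} The set of plans does not depend on $c_{\MO}$, and a plan with stock $q$ earns a constant minus $c_{\MO}q$. Adding the optimality inequalities at two costs shows that every optimal stock at the lower cost is at least every optimal stock at the higher cost.

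The abstain candidate has stock at least $a$, and the other two have stock below $a$. Let $c_1$ be the supremum of the costs at which the abstain candidate is optimal, or $0$ if there are none. This candidate is then the only optimum below $c_1$ and is not optimal above $c_1$.

Suppose that waiting is optimal at two different costs, with parameters $z'\le z''$. At any cost strictly between them, an optimal plan has a parameter $z\in[z',z'']$. If it were a compete plan, \eqref{eq:h} would give $h(z)\le b\le\min\{h(z'),h(z'')\}$. By strict quasiconcavity, $z\in\{z',z''\}$ and $h(z)=b$. Waiting at $z$ would then be optimal at two different costs. This is impossible, since $P(z)=0$ determines $\eta$.

Thus the costs at which waiting is optimal form an interval, in whose interior it is the only optimum. Let $c_2\le c_3$ be its endpoints, with $c_2=c_3=c_1$ if it is empty. Theorem~\ref{thm:entry}(a) gives $c_3\le\ps+k$, and the table follows.

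\emph{Step 4: All four regimes occur.} Let $\theta=10$, $\alpha=1/5$, and $k=2$. Then $b\ge1/5$, and $(b,e)\to(1/5,0)$ as $c_{\IS}\to0$. For small $c_{\IS}$ we have $p_A=p_0$, so the abstain candidate has value $S(0)$. Also $\max j<1/10$, because
\[
z(1-z)^2\le\tfrac4{27}<\tfrac3{20}\le\tfrac15(1-z+z^2).
\]
If $c<e$, then $\eta>1/10$, which excludes waiting by \eqref{eq:j}. In addition, $C(z)\le(\alpha x+b)(1-x)\le b<S(0)$. Hence $c_1>0$.

Now work at the limit $(b,e)=(1/5,0)$. Let $c''>0$ be the value of $c$ for which $z_C=2/5$. Since $h(2/5)=6/29>b$, competing is not optimal at $c''$. Fix $c'$ with $0<c'<\min\{c'',\frac1{10}-\max j\}$. At $c'$, waiting is excluded by \eqref{eq:j}. Abstention is excluded too, because $C(z)-S(0)=2c'z+O(z^2)$ is positive for small $z$.

These strict inequalities persist for small $c_{\IS}>0$ and for $c$ near $c'$ and $c''$, respectively. So the seller competes near $c'$. By Step~3 it cannot abstain near $c''>c'$, so it waits there. Hence $c_1<c_2<c_3$.
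\end{proof}

\section{Welfare Proofs}\label{app:welfare}

We first record an elementary inequality.

\begin{lemma}\label{lem:ineq}
If $0<\sigma\le w<1$ and $\nu\ge0$, then
\[
F:=(1-w)\,\sigma\left[\frac{w}{w+\nu}-\frac{\sigma}{(1-\sigma)(1+8\nu)}\right]\le\frac18 .
\]
\end{lemma}

\begin{proof}
We may assume that the bracket is positive.

\emph{Case 1: $w\le3/8$.} Put $\rho=8\nu/3$, $A=1/(1+\rho)$, and $B=1/(1+3\rho)$. Since $1-w\le1-\sigma$ and $w/(w+\nu)\le A$,
\[
F\le A\sigma(1-\sigma)-B\sigma^2\le\frac{A^2}{4(A+B)}=\frac{1+3\rho}{8(1+\rho)(1+2\rho)}\le\frac18 .
\]

\emph{Case 2: $w>3/8$.} By the Cauchy--Schwarz inequality,
\[
\frac{\sigma w}{w+\nu}\le\frac{\sigma^3/2}{1/8+\nu}+\frac{\big(\sqrt{\sigma w}-\sqrt{\sigma^3/2}\big)^2}{w-1/8}.
\]
The first term on the right is at most $\sigma^2/((1-\sigma)(1+8\nu))$, because $4\sigma(1-\sigma)\le1$. The numerator of the second term is $\frac\sigma2(\sqrt{2w}-\sigma)^2\le\frac2{27}(2w)^{3/2}$. Therefore
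\[
F\le\frac{2(1-w)(2w)^{3/2}}{27\,(w-1/8)} .
\]
Both $(1-w)\sqrt w$ and $w/(w-1/8)$ decrease on $[3/8,1]$. The bound is thus at most its value at $w=3/8$, which is $5\sqrt3/72<1/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:welfare}]
\emph{Part (a).} We prove this for every plan, optimal or not. In a compete plan, everyone can buy at $y(p)\le\ps$. In a selling plan, early customers can buy at $p\le\ps$. If $V(t)=0$, no mass of late customers has valuation above $p_0$. If $V(t)>0$, then $L_t(r)/Q(r)$ is nonincreasing in $r$ by sortedness. No price above $\ps$ can then maximize $\pi(r)L_t(r)/Q(r)$, so late customers can buy at $r(t)\le\ps$. In particular, all customers with $v\ge\ps$ still buy.

\emph{Part (b).} Let $y=y(p)$ if the seller competes, and let $y=p_0$ if it abstains. The original buyers pay at most $y$, so consumers gain at least $(\ps-y)\Qs$. The seller loses $(1-\alpha)(\pis-\pi(y))\le(\ps-y)\Qs$. The operator does not lose, since it could have stayed out.

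\emph{Part (c).} It remains to consider an optimal selling plan $(p,t)$ with stock $q>0$ and $V:=V(t)>0$. Write $r=r(t)$, so that $p<r\le\ps$. Choose units of money and quantity such that $\ps-p_0=\Qs=1$. Then $U_0=\alpha+\beta$ and $\mathcal W_0\ge1+\beta$. We show that the loss $\Lambda=\mathcal W_0-\mathcal W$ is at most $(1+\beta)/8$.

\emph{Step 1: Accounting.} Let $x=p-p_0$ and $d=c_{\MO}-c_{\IS}$. Let $\nu=q+L_t(r)-1\ge0$ be the mass of new buyers. By \eqref{eq:split},
\begin{equation}\label{eq:g}
U^S(p,t)=\alpha V+\beta+g,\qquad\text{where } g=\beta\nu+(x-d)q .
\end{equation}
Since $U^S(p,t)\ge U_0$ and $V\le1$, we have $g\ge0$. Payments cancel in total welfare, and $v+k-c_{\IS}=v-p_0+\beta$, so
\[
\Lambda=dq-\int_{\text{new buyers}}(v-p_0+\beta)\,d\mu .
\]
Suppose that $x\le0$. The operator's new buyers have mass at most $q$ and satisfy $v-p_0\ge x$, and the seller's satisfy $v\ge p_0$. Thus $\Lambda\le dq-\beta\nu-xq=-g\le0$.

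Now let $x>0$. Every new buyer has $v-p_0\ge x$, so
\[
\Lambda\le dq-(x+\beta)\nu=x(q-\nu)-g .
\]
If $d\le0$, this is nonpositive, so assume that $d>0$. Put $\sigma=q/Q(p)\in(0,1)$ and $w=1-V$. Then $xq=\sigma\pi(p)\le\sigma V$. Also $L_t(r)=V/(r-p_0)\ge V$, which gives $q\le w+\nu$. Consequently
\begin{equation}\label{eq:loss}
\Lambda\le xq\Big(1-\frac\nu q\Big)-g\le\sigma V\frac{w}{w+\nu}-g .
\end{equation}

\emph{Step 2: A deviation to a smaller stock.} For $\lambda\in[0,1)$, choose $t'\le t$ with $E_{t'}(p)=\lambda q$. Sortedness gives
\begin{equation}\label{eq:Vlow}
V(t')\ge(r-p_0)L_{t'}(r)\ge V\,\frac{L_{t'}(p)}{L_t(p)}=V\,\frac{1-\lambda\sigma}{1-\sigma}.
\end{equation}
Taking $\lambda=0$ shows that $V\le1-\sigma$, that is, $\sigma\le w$.

Consider the selling plan $(p',t')$ with $p'=\ell(t')\ge p$. Its stock $q'=E_{t'}(p')$ is at most $\lambda q$. By sortedness, $q'/Q(p')\ge E_{t'}(p)/Q(p)=\lambda\sigma$, so \eqref{eq:ceil} gives $(p'-p_0)q'\ge\lambda\sigma V(t')$. Total sales in this plan are at least $1$ by part (a), and $V(t')\ge V$. We apply \eqref{eq:g} to both plans. The optimality of $(p,t)$, together with \eqref{eq:Vlow}, gives
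\[
g\ge\lambda\sigma V\,\frac{1-\lambda\sigma}{1-\sigma}-\lambda dq .
\]
Substituting $dq=\beta\nu+xq-g\le\beta\nu+\sigma V-g$ and dividing by $1-\lambda$ yields
\[
g\ge\lambda\,\frac{\sigma^2V}{1-\sigma}-\frac{\lambda}{1-\lambda}\,\beta\nu .
\]
Take $\lambda=1/(1+8\nu)$ if $\nu>0$, and let $\lambda\uparrow1$ if $\nu=0$. In both cases,
\[
g\ge\frac{\sigma^2V}{(1-\sigma)(1+8\nu)}-\frac\beta8 .
\]
With \eqref{eq:loss} and Lemma~\ref{lem:ineq}, we conclude that $\Lambda\le F+\beta/8\le(1+\beta)/8\le\mathcal W_0/8$.

\emph{Sharpness.} Let $\alpha=k=s=0$, $c_{\IS}=1$, $c_{\MO}=3/2$, and $\theta=2$. Take the concave demand $Q(p)=1-(p/2)^n$ with either rationing rule. As $n\to\infty$, valuations concentrate at $2$. Uniformly in $t$ and in $x\in[0,1]$,
\[
V(t)=1-E_t(0)+o(1),\qquad \Pi(1+x)=x+o(1).
\]
A selling plan with stock $q$ therefore has price at most $2-q+o(1)$, and it earns at most $q(\frac12-q)+o(1)$. A plan with $E_t(0)=\frac14$ and price $\frac74-o(1)$ is feasible and earns $\frac1{16}-o(1)$. Compete plans earn at most zero. Hence the operator's equilibrium sales $q$ tend to $\frac14$. Since $\mathcal W\le1-q/2$ and $\mathcal W_0\ge\pis\to1$, we have $\limsup\mathcal W/\mathcal W_0\le7/8$.
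\end{proof}

\end{document}
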